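# Characterization of $p$-Generalized Normal Scale Mixtures: Sharp Bounds on the Number of Factorial Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independence of the coordinates is known to single out the $p$-generalized Normal among the $L_p$-spherically symmetric distributions on $\mathbb R^n\setminus\{0\}$. We determine how far this extends to mixtures of $k$ arbitrary factorial distributions. If $k<n$, every $L_p$-spherically symmetric mixture is a scale mixture of $p$-generalized Normals, and this fails for $k=n$. For fixed $p$ and $k=e^{o(n)}$, such mixtures approximate $L_p$-spherically symmetric distributions no better than scale mixtures do, up to $o(1)$ in total variation, and this fails at every positive exponential rate. If the standardized radial component converges in total variation to a distribution with a density, we identify the exact rate needed for vanishing error. It is a rate-distortion function with an unbiasedness constraint.

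*Key words:* characterization, $L_p$-spherically symmetric distributions, mixtures of product distributions, scale mixtures, lower bounds

## 1 Introduction

The characterization of [Sinz et al.(2009)], which extends that of [Kac(1939)], says that a sufficiently regular $L_p$-spherically symmetric density with independent coordinates is $p$-generalized Normal, that is, proportional to $\exp(-\|x\|_p^p/\theta)$. Here $0<p<\infty$ and $\|x\|_p^p=\sum_i|x_i|^p$. We call $X$ *$L_p$-spherically symmetric* if $X=RU$, where $R>0$ is independent of $U$, and $U$ is a $p$-generalized Normal vector divided by its $L_p$-norm [Gupta and Song(1997)]. The regularity assumptions can be removed with the theorem of [Lukacs(1955)]. This leaves the question of how far independence can be relaxed.

A natural relaxation is independence given a hidden variable with $k$ values. The distribution is then a mixture of $k$ factorial distributions. Scale mixtures of $p$-generalized Normals are the obvious way to combine this structure with $L_p$-spherical symmetry. In general, however, the components need not be symmetric or have identical marginals, and their asymmetries may cancel. How large must $k$ be before this freedom produces anything new?

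Classical characterizations of scale mixtures, and their approximate versions, assume that the distribution extends symmetrically to much higher dimensions [Schoenberg(1938), Berman(1980), Rachev and Rüschendorf(1991)]. We make no such assumption. For a single product and $p=2$, [Christ(2015)] proved stability in $L^2$. Decompositions into nearly factorial components are known in transportation distance [Eldan(2018), Austin(2018)], which is too weak to detect the obstruction found below. In total variation, the closest theory is that of common information [Wyner(1975), Yu and Tan(2022)], which counts the components needed for many independent copies of a fixed pair of variables.

Here we answer the question for a single vector, with sharp bounds. For exact representation, the characterization survives up to $n-1$ components (Theorem 1). For approximation in total variation, with $p$ fixed and $n\to\infty$, it survives precisely when $\log k=o(n)$ (Theorem 4 and Corollary 6). When the standardized radial component has an absolutely continuous limit in total variation, Theorem 5 gives the exact exponential growth rate of the number of components required. This rate is positive for the densities proportional to $\exp(-\|x\|_p^q)$ with $q>p$.

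## 2 Characterization

Let $\mathcal S_n$ denote the $L_p$-spherically symmetric distributions on $\mathbb R^n$. Let $\mathcal G_n\subset\mathcal S_n$ denote the scale mixtures of $p$-generalized Normals, with arbitrary mixing distribution, and $\mathcal M_{n,k}$ the mixtures of at most $k$ factorial distributions. We write $d(\mu,\nu)=\sup_F|\mu(F)-\nu(F)|=\frac12\|\mu-\nu\|$ and $mf=\int f\,dm$. Logarithms are natural.

Put $a=1/p$, and let $\gamma_\theta$ be the Gamma distribution with shape $a$ and scale $\theta$. Then $\gamma=\gamma_1$ has mean and variance $a$. All proofs use the variables
$$Y_i=|X_i|^p,\qquad S=\sum_{i=1}^nY_i .$$
An $L_p$-spherically symmetric $X$ is recovered in distribution from $Y$ by attaching independent random signs to the $Y_i^{1/p}$. Both operations preserve factorial distributions and do not increase $d$. Hence the distances from $\mu\in\mathcal S_n$ to $\mathcal M_{n,k}$ and $\mathcal G_n$ are the same in both sets of variables, and we keep the same notation.

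The $p$-generalized Normals become the products $\gamma_\theta^n$. Membership in $\mathcal S_n$ means that $Y$ is distributed as $S\,G/\sum_iG_i$, with $G\sim\gamma^n$ independent of $S$. All members of $\mathcal S_n$ therefore have the same conditional distribution given $S$, and the distance between two of them equals the distance between their distributions of $S$. We also use that a standardized Gamma distribution tends to $N(0,1)$ in total variation as its shape grows.

The dimension count in the first proof is adapted from [Gordon and Schulman(2021)]. A related fact is that minimal decompositions of a symmetric tensor are symmetric when its rank is less than its order [Zhang et al.(2016)].

**Theorem 1** *Let $n\ge2$ and $k\le n-1$. Every $\mu\in\mathcal S_n\cap\mathcal M_{n,k}$ is a mixture of at most $k$ $p$-generalized Normal distributions. In contrast, $\mathcal S_n\cap\mathcal M_{n,n}$ is not contained in $\mathcal G_n$.*

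**PROOF.** Write $\mu=\sum_{j=1}^kw_j\bigotimes_i\pi_{ji}$, where we may assume all $w_j>0$. Each subspace
$$V_i=\{(\pi_{1i}\varphi,\dots,\pi_{ki}\varphi):\varphi\text{ bounded and measurable}\}\subset\mathbb R^k$$
contains $\mathbf 1=(1,\dots,1)$. Define the product of subspaces as the span of the coordinatewise products of their elements. Set $W_0=\mathbb R\mathbf 1$ and $W_i=W_{i-1}V_i$. This chain is increasing, so $A=\{i:W_i\ne W_{i-1}\}$ has at most $k-1\le n-2$ elements. By induction, $W_n=\prod_{l\in A}V_l$. For $i\notin A$ we have $W_{i-1}V_i=W_{i-1}$, and multiplying by $V_i\cdots V_n$ gives $W_nV_i=W_n$.

Choose distinct $i,i'\notin A$. Then $W_n$ contains all products of vectors from $V_i\cup V_{i'}$. Fix $j$ and let
$$J=\{l:(\pi_{li},\pi_{li'})=(\pi_{ji},\pi_{ji'})\}.$$
For each $l\notin J$, some vector in $V_i\cup V_{i'}$ equals $1$ on $J$ and $0$ at $l$. Their product is $\mathbf 1_J$, which thus lies in $\prod_{l\in A}V_l$. In other words, some bounded function $\Phi$ of the coordinates in $A$ has expectation $1$ under the components in $J$ and $0$ under the others. For bounded $\psi$, it follows that
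$$\mathbb E_\mu[\Phi\,\psi(Y_i,Y_{i'})]=\Big(\sum_{l\in J}w_l\Big)(\pi_{ji}\otimes\pi_{ji'})\psi .$$

Under $\mu$, the ratio $Y_i/(Y_i+Y_{i'})$ is $\mathrm{Beta}(a,a)$ and independent of the pair $(Y_i+Y_{i'},\Phi)$. By the last identity, it is also $\mathrm{Beta}(a,a)$ and independent of the sum under $\pi_{ji}\otimes\pi_{ji'}$. The theorem of [Lukacs(1955)] states that two independent, positive, non-degenerate variables whose ratio is independent of their sum are Gamma distributed with a common scale. The Beta distribution fixes the shapes, so $\pi_{ji}=\gamma_{\theta_j}$ for some $\theta_j>0$.

Thus $Y_i$ has the same distribution under $\mu$ and under $\sum_jw_j\gamma_{\theta_j}^n$. In both cases $Y_i=SB$, with $B\sim\mathrm{Beta}(a,(n-1)a)$ independent of $S$. The characteristic function of $\log B$ is a ratio of Gamma functions and has no zeros. Hence the distributions of $S$ agree, and $\mu=\sum_jw_j\gamma_{\theta_j}^n$.

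For the second assertion, take the density proportional to
$$\|x\|_p^p\,e^{-\|x\|_p^p}=\sum_{i=1}^n|x_i|^p\prod_{l=1}^ne^{-|x_l|^p}.$$
It belongs to $\mathcal S_n\cap\mathcal M_{n,n}$. Unlike the density of a scale mixture, it is not decreasing in $\|x\|_p$. $\square$

Approximation requires two lemmas. For $r\ge0$, let $\mathcal P_r$ be the set of laws of random probability measures $m$ on $[0,\infty)$ such that
$$\mathbb Em=\gamma,\qquad \mathbb E\,\mathrm{KL}(m\|\gamma)\le r,$$
where $\mathrm{KL}$ is relative entropy. For a bounded continuous $f$ with oscillation $\omega=\sup f-\inf f$, define
$$b_r(f)=\sup_{\mathcal P_r}\mathbb E(mf-\gamma f)^2 .$$
Pinsker's inequality gives $b_r(f)\le r\omega^2/2$. The first lemma is a form of the strong converse in rate-distortion theory (see [Cover and Thomas(2006)] for background). The second is a local limit theorem of standard type.

**Lemma 2** *Let $f$ be bounded, continuous and non-constant, let $\delta>0$, and let $\mathcal Z\subset\mathbb R^n$ be a non-empty set of at most $e^{rn}$ points. Then*
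$$\gamma^n\Big\{y:\min_{\zeta\in\mathcal Z}\frac1n\sum_i(f(y_i)-\zeta_i)^2\le\mathrm{Var}_\gamma f-b_r(f)-\delta\Big\}\le e^{-2n\delta^2/\omega^4}.$$

**PROOF.** Clipping all $\zeta_i$ to $[\inf f,\sup f]$ can only decrease the minimum, so assume this has been done. Let $Y\sim\gamma^n$ and let $J$ be the index of the first minimizer. Choose $i$ uniformly and independently, and let $m$ be the conditional distribution of $Y_i$ given $(J,i)$. Then $\mathbb Em=\gamma$. Writing $I$ for mutual information, independence of the $Y_i$ gives
$$\mathbb E\,\mathrm{KL}(m\|\gamma)=\frac1n\sum_iI(Y_i;J)\le\frac1nI(Y;J)\le r .$$
The expected minimum is therefore at least $\mathbb E\,\mathrm{Var}_mf\ge\mathrm{Var}_\gamma f-b_r(f)$. Changing one coordinate changes the minimum by at most $\omega^2/n$, so the bounded differences inequality completes the proof. $\square$

For $K\ge1$, call a distribution *$K$-smooth* if it dominates $\frac14u(y)\,dy$ for some probability density $u\le4K$ supported on $[0,K]$.

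**Lemma 3** *Fix $K\ge1$ and $c>0$. Consider $n$ independent variables in $[0,2n^{1/8}]$, at least $cn$ of which are $K$-smooth. Suppose their sum has mean $M$ and variance $V\in[cn,n/c]$. Then its distribution is within $o(1)$ of $N(M,V)$ in total variation, uniformly over such families.*

**PROOF.** We first bound the Fourier transform of a density $u$ as above. Let $t\neq0$ and $\tau=\min(|t|,1)$. For a suitable $\alpha$,
$$1-|\hat u(t)|=\int(1-\cos(ty-\alpha))\,u(y)\,dy .$$
Put $\eta=1/(8K(K+4))$. The $y\in[0,K]$ for which $ty-\alpha$ is within $\eta\tau$ of $2\pi\mathbb Z$ form a set of length at most $\eta(K+4)$, and hence of $u$-mass at most $1/2$. Therefore $|\hat u(t)|\le e^{-b\tau^2}$ with $b=b(K)>0$.

Now take any sequence of families as in the statement. Generate each $K$-smooth variable by first tossing a coin that selects its density $u$ with probability $1/4$. Let $Q_n$ be the distribution of the standardized sum, restricted to the event that at least $cn/8$ coins succeed. This event has probability tending to one, so $\hat Q_n(t)\to e^{-t^2/2}$ by Lindeberg's theorem.

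Conditioning on the coins gives $|\hat Q_n(t)|\le e^{-bc^2t^2/8}$ for $|t|\le\sqrt V$. Using Cauchy–Schwarz and $\int|\hat u|^2\le8\pi K$ for two of the selected densities, it also gives
$$\int_{|t|>\sqrt V}|\hat Q_n(t)|\,dt\le8\pi K\sqrt V\,e^{-b(cn/8-2)}\to0 .$$
Thus $\hat Q_n$ converges in $L^1$. Fourier inversion and Scheffé's lemma yield convergence in total variation. $\square$

**Theorem 4** *Fix $p$, and let $k_n\ge1$ satisfy $\log k_n=o(n)$. Then*
$$\sup_{\mu\in\mathcal S_n}\big[d(\mu,\mathcal G_n)-d(\mu,\mathcal M_{n,k_n})\big]\longrightarrow0 .$$

**PROOF.** The supremum is non-negative, as $\mu=\gamma^n$ shows. Fix $\delta\in(0,1/8)$. Choose $K\geq 1$ so large that:

1. $f(y)=\min(y,K)$ satisfies $\mathrm{Var}_\gamma f>(1-\delta)a$;
2. $\gamma_s(E)\le1/4$ whenever $s\in[1/2,2]$ and $E\cap[0,K]$ has length at most $1/K$.

Let $\mu\in\mathcal S_n$ and $\nu\in\mathcal M_{n,k_n}$. All $o(1)$ terms below are uniform in $\mu$, $\nu$ and the components of $\nu$.

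*Step 1: assigning a scale to each component.* For $y\neq0$, put $t(y)=\sum_iy_i/(na)$ and $\tilde y=y/t(y)$. Let $A$ be the set of $y$ for which the empirical distribution of $\tilde y$ is within Kolmogorov distance $n^{-1/4}$ of $\gamma$, and
$$\max_i\tilde y_i\le n^{1/8},\qquad\sum_i\tilde y_i^2\le2a(a+1)n .$$
Under $\gamma^n$, both $t(y)-1$ and the Kolmogorov error of the empirical distribution of $y$ are $O_P(n^{-1/2})$. Also, $\max_i y_i=O_P(\log n)$ and $\frac1n\sum_iy_i^2\to a(a+1)$. Since $A$ is a cone, $\mu(A)=\gamma^n(A)\to1$.

Let $\pi=\bigotimes_i\pi_i$ be a component of $\nu$ and put $\bar\pi=\frac1n\sum_i\pi_i$. Apply Chebyshev's inequality to the open and closed half-lines at $\lceil n^{1/4}\rceil$ equally spaced quantiles of $\bar\pi$. With $\pi$-probability $1-O(n^{-1/4})$, the empirical distribution of $y$ is then within Kolmogorov distance $2n^{-1/4}$ of $\bar\pi$. If such a $y$ lies in $A$, then $\gamma_{t(y)}$ is within $3n^{-1/4}$ of $\bar\pi$. The values $t(y)$ at any two such points must have ratio $1+o(1)$. Hence there are $\theta=\theta(\pi)>0$ and a sequence $\varepsilon_n\to0$, not depending on $\pi$, such that
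$$A_\pi=\{y\in A:|t(y)/\theta-1|\le\varepsilon_n\}\quad\text{satisfies}\quad\pi(A\setminus A_\pi)=o(1).$$

Set aside the components with $\pi(A_\pi)<\delta$. For each of the others, let $\pi'$ be the distribution of $y/\theta$ under $\pi$ conditioned on $\max_iy_i/\theta\le2n^{1/8}$. It is factorial and, for large $n$ and all Borel sets $F$,
$$\pi(A_\pi\cap F)\le\pi'(F/\theta).\tag{1}$$
Let $M$ and $V$ be the mean and variance of $\sum_iy_i$ under $\pi'$. Both $\sum_iy_i$ and $\sum_iy_i^2$ have variance $o(n^2)$ under $\pi'$, and $\pi'(A_\pi/\theta)\ge\delta$. Chebyshev's inequality and the definition of $A_\pi$ therefore give
$$M=na(1+o(1)),\qquad V\le\mathbb E_{\pi'}\sum_iy_i^2=O(n).\tag{2}$$

*Step 2: components with small variance.* Suppose $V<(1-4\delta)na$, and put $\zeta_i=\pi_i'f$. Since $f$ is bounded and $1$-Lipschitz, $\frac1n\sum_i(f(y_i)-\zeta_i)^2$ has mean at most $V/n$ and variance $O(1/n)$ under $\pi'$. Moreover, $|f(sy)-f(y)|\le K|s-1|$ for $s>0$. By (1), the cone
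$$B_\pi=\Big\{y:\frac1n\sum_i(f(\tilde y_i)-\zeta_i)^2\le(1-3\delta)a\Big\}$$
satisfies $\pi(A_\pi\setminus B_\pi)=o(1)$.

Choose $r>0$ with $\mathrm{Var}_\gamma f-b_r(f)>(1-\delta)a$. Eventually $k_n\le e^{rn}$. Under $\gamma^n$ we have $t(y)\to1$. Outside a single event of probability $o(1)$, membership in $B_\pi$ thus implies $\frac1n\sum_i(f(y_i)-\zeta_i)^2\le(1-2\delta)a$. By Lemma 2, the union of these cones has $\gamma^n$-measure $o(1)$. Its $\mu$-measure is the same.

*Step 3: components with few smooth marginals.* Put $N=\lfloor n/2\rfloor$. Among the remaining components, consider those for which fewer than $N/8$ of $\pi_1',\dots,\pi_N'$ are $K$-smooth.

If $\pi_i'$ is $K$-smooth, put $E_i=\emptyset$. Otherwise, let $E_i$ be the union of $(K,\infty)$, a Lebesgue null set carrying the singular part of $\pi_i'$, and the set where the density of its absolutely continuous part exceeds $K$. Then $\pi_i'(E_i)>3/4$, since otherwise the restriction to the complement would make $\pi_i'$ $K$-smooth. Also, $E_i\cap[0,K]$ has length at most $1/K$. Define
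$$B_\pi=\{y:t(y)/\theta\in[1/2,2],\ y_i/\theta\in E_i\text{ for at least }N/2\text{ indices }i\le N\}.$$
Since $\sum_{i\le N}\pi_i'(E_i)\ge21N/32$, Chebyshev's inequality and (1) give $\pi(A_\pi\setminus B_\pi)=o(1)$.

Let $g_\alpha$ be the Gamma density with shape $\alpha$ and scale $1$. Under $\mu$, conditionally on $t(y)=\theta s$, the vector $y/\theta$ has the distribution $\gamma_s^n$ conditioned on its sum being $nas$. The density of its first $N$ coordinates with respect to $\gamma_s^N$ is therefore at most
$$\frac{\sup g_{(n-N)a}}{g_{na}(na)},$$
which tends to $\sqrt2$ by Stirling's formula. The choice of $K$ and Hoeffding's inequality yield $\mu(B_\pi)\le2e^{-N/8}$ for large $n$. The union of at most $k_n$ such sets has $\mu$-measure $o(1)$.

*Step 4: all other components.* By (2) and Lemma 3, the distribution of $\sum_iy_i$ under $\pi'$ is within $o(1)$ of $N(M,V)$. With $V'=\max(V,na)$, a pointwise comparison of densities gives
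$$d(N(M,V),N(M,V'))\le1-\sqrt{V/V'}\le4\delta .$$
Now $N(M,V')$ is the mixture of $N(s,na)$ over $s\sim N(M,V'-na)$, and $|s-M|\le n^{2/3}$ with probability $1-o(1)$. Uniformly for such $s$, the distribution $N(s,na)$ is within $o(1)$ of the Gamma distribution with shape $na$ and scale $s/(na)$. After restoring the scale $\theta$ and using (1), we obtain $\lambda_\pi\in\mathcal G_n$ with
$$\pi(A_\pi\cap\{S\in F\})\le\lambda_\pi(S\in F)+4\delta+o(1)\tag{3}$$
for all Borel sets $F\subset\mathbb R$.

Finally, let $\Omega$ be $A$ with all the sets $B_\pi$ removed, so that $\mu(\Omega)=1-o(1)$. Each component disposed of in Steps 1–3 satisfies $\pi(\Omega)\le\delta+o(1)$, and for these we put $\lambda_\pi=\gamma^n$. Thus (3) holds for every component with $\Omega$ in place of $A_\pi$. Let $\lambda\in\mathcal G_n$ be the average of the $\lambda_\pi$ with the weights of $\nu$. Then
$$\begin{aligned}\mu(S\in F)&\le\nu(\Omega\cap\{S\in F\})+d(\mu,\nu)+o(1)\\&\le\lambda(S\in F)+d(\mu,\nu)+4\delta+o(1).\end{aligned}$$
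Since $\mu,\lambda\in\mathcal S_n$, taking the supremum over $F$ gives $d(\mu,\lambda)\le d(\mu,\nu)+4\delta+o(1)$. As $\delta$ was arbitrary, the theorem follows. $\square$

We turn to exponentially many components. Let $\xi(y)=(y-a)/\sqrt a$ and $Y_1\sim\gamma$. For $0\le v<1$, define
$$C_p(v)=\inf\Big\{I(Y_1;Z):\ \mathbb E[Z\mid Y_1]=\xi(Y_1),\ \ \mathbb EZ^2\le\frac1{1-v}\Big\},\tag{4}$$
where $Z$ ranges over real random variables jointly distributed with $Y_1$. For $v=0$, the constraints force $Z=\xi(Y_1)$, so $C_p(0)=\infty$. For $v\ge1$, put $C_p(v)=0$.

For a distribution $\rho$ on $\mathbb R$, let $v(\rho)$ be the largest $v\ge0$ such that $\rho=N(0,v)*\kappa$ for some distribution $\kappa$. The admissible values are bounded because $|\hat\rho(t)|\le e^{-vt^2/2}$, and the maximum exists by Lévy's continuity theorem.

**Theorem 5** *Fix $p$. Let $\mu_n\in\mathcal S_n$ be such that the distribution of*
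$$T_n=\frac{\|X\|_p^p-na}{\sqrt{na}}$$
*converges in total variation to an absolutely continuous distribution $\rho$.*

1. *If $r>C_p(v(\rho))$, then $d(\mu_n,\mathcal M_{n,e^{rn}})\to0$.*
2. *If $0\le r<C_p(v(\rho))$, then $\liminf_nd(\mu_n,\mathcal M_{n,e^{rn}})>0$.*

*Moreover, for $0<v<1$,*
$$c_p(1-v)\le C_p(v)\le\frac12\log\frac1v,\qquad c_p=\frac{2a^{2a-1}e^{-2a}}{\Gamma(a)^2}.\tag{5}$$

**PROOF.** For the upper bound in (5), add independent $N(0,v/(1-v))$ noise to $\xi(Y_1)$. The result is admissible in (4). Since the Normal distribution maximizes entropy for a given variance, the mutual information is at most $\frac12\log(1/v)$.

For the lower bound, let $Z$ be admissible and let $\sigma$ be the sign of $\xi(Y_1)$. The Cauchy–Schwarz and Pinsker inequalities give
$$\gamma|\xi|=\mathbb E[Z\sigma]=\mathrm{Cov}(Z,\mathbb E[\sigma\mid Z])\le\sqrt{\frac{2I(Y_1;Z)}{1-v}} .$$
Direct integration gives $(\gamma|\xi|)^2=2c_p$, which proves (5).

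Write $v=v(\rho)$, and note that $T_n=n^{-1/2}\sum_i\xi(Y_i)$. Since $\mu_n$ and $\gamma^n$ have the same conditional distribution given $T_n$, every bounded continuous $H$ satisfies
$$\|\mu_n-H(T_n)\gamma^n\|\longrightarrow\|\rho-H\cdot N(0,1)\|.\tag{6}$$

*Part 1.* If $v\ge1$, replace $v$ by a number below $1$ with $\frac12\log(1/v)<r$. In every case we then have $0<v<1$, $\rho=N(0,v)*\kappa$ and $C_p(v)<r$. Choose $Z$ admissible in (4) and $r'$ with $I(Y_1;Z)<r'<r$. Adding independent centered noise, we may assume $\mathbb EZ^2=1/(1-v)$.

Let $B\sim N(0,1-v)$, and let $T$ be the sum of $B$ and an independent $N(0,v)$ variable. For a continuous, compactly supported $h\ge0$ with $\mathbb Eh(B)=1$, put $H(t)=\mathbb E[h(B)\mid T=t]$. Then
$$H\cdot N(0,1)=N(0,v)*\big(h\cdot N(0,1-v)\big).$$
The measures $h\cdot N(0,1-v)$ are weakly dense among all distributions, and convolution with $N(0,v)$ turns weak convergence into convergence in total variation. Given $\varepsilon>0$, we can therefore fix $h$ so that the limit in (6) is less than $\varepsilon$.

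Let $(Y_i,Z_i)$ be independent copies of $(Y_1,Z)$, and put $B_n(z)=(1-v)n^{-1/2}\sum_iz_i$. Then
$$B_n(Z_1,\dots,Z_n)=(1-v)T_n+\frac{1-v}{\sqrt n}\sum_i(Z_i-\xi(Y_i)).$$
Given $Y_1,Y_2,\dots$, the last summands are independent and centered. Apply the strong law to their conditional second moments and to the tails of those moments. This verifies Lindeberg's condition almost surely and shows that the last term tends conditionally to $N(0,v(1-v))$. The distribution of $B$ given $T=t$ is $N((1-v)t,v(1-v))$. Since $h$ is bounded and uniformly continuous, the function $H_n(y)=\mathbb E[h(B_n)\mid Y=y]$ satisfies
$$\|H_n-H(T_n)\|_{L^1(\gamma^n)}\to0.\tag{7}$$

To obtain finitely many components, we use the soft covering argument of [Wyner(1975)], in the form given by [Cuff(2013)]. Let $\ell$ be the density of $(Y_1,Z)$ with respect to the product of its marginals, and put $L(y,z)=\prod_i\ell(y_i,z_i)$. Draw $k=\lfloor e^{rn}\rfloor$ independent copies $z^1,\dots,z^k$ of $(Z_1,\dots,Z_n)$ and set
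$$Q(y)=\frac1k\sum_{j=1}^kh(B_n(z^j))\,L(y,z^j).$$
Then $\mathbb EQ(y)=H_n(y)$, and $Q\gamma^n$ is almost surely a non-negative combination of $k$ factorial distributions.

Split each summand according to whether $L\le e^{r'n}$. The average of the truncated parts has variance at most $\|h\|_\infty^2e^{r'n}/k$ for almost every $y$. Bounding the other parts by their means gives
$$\mathbb E\|Q-H_n\|_{L^1(\gamma^n)}\le\|h\|_\infty\Big(\sqrt{e^{r'n}/k}+2\,\mathbb P\Big\{\sum_i\log\ell(Y_i,Z_i)>r'n\Big\}\Big).$$
This tends to zero by the law of large numbers. Choose realizations for which the error tends to zero. By (7), their total masses tend to one. Normalizing them and using (6) and (7), we get $\limsup_nd(\mu_n,\mathcal M_{n,e^{rn}})\le\varepsilon$.

*Part 2.* Here $0\le v<1$. We first find one test function that works for all components. Let $\mathcal F$ be the non-empty convex set of bounded continuous $f$ with $\gamma f=0$ and $\gamma(f\xi)=1$. For $\Lambda\in\mathcal P_r$, put $\Psi(\Lambda,f)=\int(mf)^2\Lambda(dm)$. We claim that
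$$\inf_{f\in\mathcal F}\Psi(\Lambda,f)<1-v.\tag{8}$$
Otherwise, by homogeneity, every centered bounded continuous $f$ satisfies
$$|\gamma(f\xi)|\le(1-v)^{-1/2}\|mf\|_{L^2(\Lambda)} .$$
Thus $(m\mapsto mf)\mapsto\gamma(f\xi)$ is a well-defined bounded functional on a subspace of the centered functions in $L^2(\Lambda)$. The Riesz representation theorem provides a centered $\psi$ such that, for all these $f$,
$$\int\psi(m)\,mf\,\Lambda(dm)=\gamma(f\xi),\qquad\int\psi^2d\Lambda\le\frac1{1-v}.$$
Draw $m\sim\Lambda$, then $Y_1\sim m$, and put $Z=\psi(m)$. This $Z$ is admissible in (4), and $I(Y_1;Z)\le I(Y_1;m)\le r$. That contradicts $r<C_p(v)$ and proves (8).

The set $\mathcal P_r$ is convex and weakly compact. It is tight because the mean measure is fixed, and closed because relative entropy is lower semicontinuous. The left side of (8) is upper semicontinuous in $\Lambda$, so it attains its maximum, which is less than $1-v$. Furthermore, $\Psi$ is affine and continuous in $\Lambda$, and convex and continuous in $f$ for the supremum norm. Under these conditions, the minimax theorem [Sion(1958)] allows us to exchange the maximum and the infimum. Hence there are $f\in\mathcal F$ and $v<v_1<v_2$ with $b_r(f)=1-v_2$.

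Put $\tau^2=\mathrm{Var}_\gamma(f-\xi)=\mathrm{Var}_\gamma f-1$ and $F_n=n^{-1/2}\sum_if(Y_i)$. Under $\gamma^n$, the pair $(T_n,F_n-T_n)$ tends weakly to $N(0,1)\otimes N(0,\tau^2)$. Because $\rho$ has a density, the limit in (6) can be made arbitrarily small. It follows that $F_n$ tends weakly to $\rho*N(0,\tau^2)$ under $\mu_n$. It also follows that events of vanishing $\gamma^n$-probability have vanishing $\mu_n$-probability.

Suppose that $d(\mu_n,\nu_n)\to0$ along a subsequence, with $\nu_n\in\mathcal M_{n,e^{rn}}$. Both conclusions then hold for $\nu_n$ as well. Consider a component $\pi$ of $\nu_n$ with $\mathrm{Var}_\pi F_n<\tau^2+v_1$. By Chebyshev's inequality, it assigns probability $1-O(1/n)$ to the event
$$\frac1n\sum_i(f(Y_i)-\pi_if)^2\le\tau^2+\frac{v_1+v_2}2 .$$
Since $\mathrm{Var}_\gamma f-b_r(f)=\tau^2+v_2$, Lemma 2 shows that the union of these events has vanishing probability under $\gamma^n$, and hence under $\nu_n$. The total weight of these components therefore tends to zero.

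Under every other component, the Berry–Esseen theorem places $F_n$ within Kolmogorov distance $O(n^{-1/2})$ of a Normal distribution with variance at least $\tau^2+v_1$. Consequently, there are distributions $\kappa_n$ such that
$$N(0,\tau^2+v_1)*\kappa_n\longrightarrow\rho*N(0,\tau^2)\quad\text{weakly}.$$
Then $\hat\kappa_n(t)\to\hat\rho(t)e^{v_1t^2/2}$, and this continuous limit is a characteristic function. Thus $v(\rho)\ge v_1>v$, a contradiction. $\square$

**Corollary 6** *Fix $q>p$, and let $\mu_n$ have density proportional to $\exp(-\|x\|_p^q)$. Then $d(\mu_n,\mathcal M_{n,e^{rn}})$ tends to zero if $r>C_p(p/q)$ and has a positive lower limit if $0\le r<C_p(p/q)$, where*
$$c_p\Big(1-\frac pq\Big)\le C_p\Big(\frac pq\Big)\le\frac12\log\frac qp .$$
*Furthermore, the conclusion of Theorem 4 fails for every sequence $k_n$ with $\limsup_n\frac1n\log k_n>0$.*

**PROOF.** Put $\beta=q/p$. The variable $S^\beta$ is Gamma distributed with shape $na/\beta$. Dilations preserve the distances in question, so we may take its mean to be $(na)^\beta$. If $W_n$ denotes its standardization, then
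$$T_n=\sqrt{na}\,\Big[\big(1+W_n\sqrt{\beta/(na)}\big)^{1/\beta}-1\Big].$$
This increasing function of $W_n$ converges locally uniformly, together with its derivative, to $w\mapsto w/\sqrt\beta$. Hence $T_n$ tends to $N(0,p/q)$ in total variation, and Theorem 5 gives the first assertion.

Under any member of $\mathcal G_n$, the density of $\log S$ is at most $(na)^{na}e^{-na}/\Gamma(na)\sim\sqrt{na/(2\pi)}$. For fixed $t>0$, the event $|T_n|\le t$ thus has probability at most $2t/\sqrt{2\pi}+o(1)$, uniformly over $\mathcal G_n$. For small $t$, its limiting probability under $\mu_n$ is strictly larger, because $p/q<1$. Therefore $\liminf_nd(\mu_n,\mathcal G_n)>0$.

If $k_n\ge e^{rn}$ along a subsequence for some $r>0$, choose $q>p$ with $\frac12\log(q/p)<r$. Along that subsequence, $d(\mu_n,\mathcal M_{n,k_n})$ tends to zero while $d(\mu_n,\mathcal G_n)$ does not. $\square$

## 3 Discussion

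The characterization of [Sinz et al.(2009)] is the case $k=1$ of a statement with two different limits. A new symmetric distribution can be represented exactly as soon as $k=n$. A non-vanishing gain in total variation requires exponentially many components. For density estimation on high-dimensional $L_p$-spherically symmetric data, this means that a subexponential mixture with unrestricted marginals has asymptotically no smaller approximation error than a mixture over one scale parameter.

The lower bound applies to smooth and simple densities. For the density proportional to $\exp(-\|x\|_2^4)$, the required exponent lies between $1/(\pi e)\approx0.117$ and $\frac12\log2\approx0.347$. Yet, after a dilation, this distribution is obtained from a Gaussian vector by multiplying it by a scalar that depends on its norm and tends to one in probability. The radial transformation used for sampling by [Sinz et al.(2009)] thus produces it exactly from a single factorial distribution.

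The unbiasedness constraint in (4) affects the answer. Considering only the variance of $S$ within each component would suggest the ordinary rate-distortion function $R(v)$ of $\xi(Y_1)$ under squared error. However, for large $t$, the indicator of $Y_1>t$ explains a variance of order $t^2\gamma(t,\infty)$ and has entropy of order $t\gamma(t,\infty)$. Hence $R(v)=o(1-v)$ as $v\uparrow1$, whereas $C_p(v)\ge c_p(1-v)$. The mixture has to narrow the radial distribution while also keeping the direction uniform, and this requires more components.

Finally, Theorems 4 and 5 are asymptotic statements for fixed $p$. They give no speed of convergence, and we have not evaluated (4) in closed form. The positive lower limit in Theorem 5 cannot be replaced by convergence to one, since a single $p$-generalized Normal already achieves the limiting error $d(\rho,N(0,1))<1$.
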